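# Exact randomness thresholds for posterior consistency in computable Bayes models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takahashi proved that the posterior distribution of a computable and consistent Bayes model is consistent at every Martin-Löf random parameter. We determine how far this can be improved when samples and parameters are infinite binary sequences and the prior is a fixed computable measure of full support. The possible sets of exceptional parameters are exactly the $\Sigma^0_4$ sets on which a computable martingale succeeds. For uniformly computable models they are exactly the Schnorr null $\Sigma^0_3$ sets. Thus the randomness needed for consistency is computable randomness in the first case and Schnorr randomness in the second. For computable models with continuous conditional distributions we find a third threshold, and we prove that for the uniform prior it lies strictly between the other two. In all our examples the conditional distribution is a probability measure at every parameter, and a majority vote estimates every parameter consistently.

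## 1. Introduction

We study the parameters at which Bayes inference fails in a computable Bayes model, i.e. a computable probability measure on the product of a sample space and a parameter space. Both spaces consist of infinite binary sequences. The posterior distribution is *consistent at* a parameter if it converges to the point mass at that parameter for almost every sample drawn under it. The model is *consistent* if this holds for almost every parameter. Doob's theorem [7] gives consistency under weak hypotheses, but it does not name the exceptional parameters, which can form a large set [9]. Diaconis and Freedman [6] stressed the problem of finding them.

Takahashi [15, Theorem 3.4] gave an algorithmic answer: in a computable and consistent model, no Martin-Löf random (ML-random) parameter is exceptional. Huttegger, Walsh and Zaffora Blando [11, Theorem 1.9] obtained consistency at all Schnorr random parameters, on general computable Polish spaces. They assume an $L^1$-computable likelihood and a suitable computable sequence of estimators. Their converse [11, Theorem 1.13] makes the likelihood the zero measure at a given nonrandom parameter, and they leave open whether inconsistency can be caused in another way.

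A computable joint measure need not have a computable conditional distribution, even when the conditional distribution is continuous [1, 2]. So the theorem of [11] does not cover all the models of [15]. We show that its conclusion can fail for them.

For every computable prior of full support, we describe the exceptional sets exactly, both for all computable models and for uniformly computable models. We also find the exact randomness threshold for continuous models. For the uniform prior the three thresholds are different. Our examples have genuine probability measures at all parameters, so they answer the question of [11] for these priors. A lemma used for the upper bounds also settles a question of [15] on blind randomness.

The examples have two kinds of observations. Noisy observations identify the parameter. Very precise observations control the posterior distribution, and they may be falsified when a hidden alarm rings. The alarm is extremely rare under the prior, but it rings infinitely often at the chosen parameters. The main task is to build such an alarm while keeping the joint measure computable and the conditional distribution everywhere defined or continuous.

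There are close analogies in differentiation theory. Zahorski [17] described the sets of nondifferentiability of continuous functions. Freer et al. [10] showed that differentiability of computable Lipschitz functions characterizes computable randomness, and that it characterizes Schnorr randomness when the derivative is $L^1$-computable. We borrow three techniques: hiding a halting time in fine scales [1, 2], diagonalizing against weighted sums of martingales as in [14], and Solovay functions [4]. Wang [16] first separated Schnorr randomness from computable randomness.

Section 2 states the main theorem. Section 3 proves the upper bounds, constructs the models, and separates the thresholds. Section 4 discusses consequences.

## 2. Main theorem

Let $\Omega$ be the set of infinite binary sequences and $S$ the set of finite binary strings. Let $\lambda$ be the empty string, $\sqsubseteq$ the prefix relation, and $\Delta(x)$ the set of sequences extending $x$. For $y^\infty\in\Omega$, we write $y_n$ for its $n$th bit and $y^n$ for $y_1\cdots y_n$. The classes $\Sigma^0_n$ and $\Pi^0_n$ are the effective ones. See [8] for background.

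A *Bayes model* is a probability measure $P$ on $X\times Y=\Omega^2$. It is *computable* if $P(x,y):=P(\Delta(x)\times\Delta(y))$ is computable from $x,y\in S$. Its marginals are $P_X$ and the *prior* $P_Y$. When the denominators are positive, put
$$P(x\mid y):=P(x,y)/P_Y(y),\qquad P_{Y|X}(y\mid x):=P(x,y)/P_X(x).$$
The *standard conditional distribution* [15] is defined at $y^\infty$ if $P(x\mid y^\infty):=\lim_n P(x\mid y^n)$ exists for all $x\in S$. It is then a probability measure.

**Definition 2.1.** The posterior distribution is *consistent at* $y^\infty$ if $P(\cdot\mid y^\infty)$ is defined and, for $P(\cdot\mid y^\infty)$-almost every $x^\infty$,
$$\lim_n P_{Y|X}(y^k\mid x^n)=1\quad\text{for all }k.\tag{1}$$
Let $\mathrm{Inc}(P)$ be the set of all other parameters. $P$ is *consistent* if $P_Y(\mathrm{Inc}(P))=0$.

Fix a computable probability measure $\mu$ on $\Omega$ with $\mu(y)>0$ for all $y\in S$. Except in Lemma 3.3 and Section 4.2, all models have prior $\mu$.

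A *martingale* is a function $M\colon S\to[0,\infty)$ with
$$\mu(y)M(y)=\mu(y0)M(y0)+\mu(y1)M(y1).$$
It is *convergent* if $M(y^\infty):=\lim_nM(y^n)$ exists in $[0,\infty]$ for every $y^\infty$. It is *continuous* if $M(y)$ is the $\mu$-average over $\Delta(y)$ of a fixed continuous real function. By compactness and bounded convergence, this is equivalent to saying that every $M(y^\infty)$ exists, is finite, and satisfies
$$\lim_n\ \sup_{z\in S,\ y^n\sqsubseteq z}|M(z)-M(y^\infty)|=0.\tag{2}$$
We identify a continuous martingale with its limit function.

**Definition 2.2.** A computable model $P$ is *total* if all the martingales $P(x\mid\cdot)$ are convergent, and *continuous* if they are all continuous. A continuous model is *uniformly computable* if one algorithm computes $P(x\mid y^\infty)$ from $x$ and oracle $y^\infty$, for all $x$ and $y^\infty$.

Thus the uniformly computable models are those obtained from $\mu$ and a uniformly computable parametric model [15, Theorem 4.6].

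**Definition 2.3.** A set is *computably null* if one computable martingale is unbounded along each of its members. It is *Schnorr null* if it is contained in $\bigcap_nU_n$, where the $U_n$ are uniformly effectively open and $\mu(U_n)\le2^{-n}$ is uniformly computable.

A *continuous series test* is a sequence $(\phi_m)_{m\ge1}$ of continuous martingales such that $\phi_m(\lambda)\le2^{-m}$ and $\phi_m(y)$ is computable from $m$ and $y\in S$. It is a *computable series test* if, in addition, the limit functions are uniformly computable. The test *covers* $y^\infty$ if $\sum_m\phi_m(y^\infty)=\infty$.

Let $\mathcal R_{\rm comp}$ be the set of computably random sequences, i.e. those in no computably null set. Let $\mathcal R_{\rm Sch}$ be the set of Schnorr random sequences, i.e. those in no Schnorr null set. Let $\mathcal R_{\rm cont}$ be the set of sequences covered by no continuous series test.

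**Theorem 2.4 (Main theorem).** Let $\mu$ be computable with full support, and let $N\subseteq\Omega$. Here "model" means a computable and consistent Bayes model with prior $\mu$.

1. $N=\mathrm{Inc}(P)$ for some model $P$ if and only if $N$ is $\Sigma^0_4$ and computably null.
2. $N=\mathrm{Inc}(P)$ for some uniformly computable model $P$ if and only if $N$ is $\Sigma^0_3$ and Schnorr null.
3. $N\subseteq\mathrm{Inc}(P)$ for some continuous model $P$ if and only if a continuous series test covers $N$. If such an $N$ is $\Sigma^0_3$, we can obtain $N=\mathrm{Inc}(P)$.
4. In the "if" parts of 1–3, $P$ can be chosen total, with a computable sequence of estimators that converges to $y^\infty$ almost surely under every $y^\infty\in\Omega$. Moreover, under every $y^\infty\in N$, almost surely there is $k$ with $\liminf_nP_{Y|X}(y^k\mid x^n)=0$.
5. The parameters at which all models, all continuous models, and all uniformly computable models have consistent posterior distributions form the sets $\mathcal R_{\rm comp}$, $\mathcal R_{\rm cont}$, and $\mathcal R_{\rm Sch}$, respectively. If $\mu$ is the uniform measure, then
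$$\mathcal R_{\rm comp}\subsetneq\mathcal R_{\rm cont}\subsetneq\mathcal R_{\rm Sch}.$$

The proof is completed at the end of Section 3.

## 3. Randomness and posterior consistency

The *sum* $L:=\sum_m\phi_m$ of a series test is a computable martingale, since $\phi_m(y)\le2^{-m}/\mu(y)$. Fatou's lemma gives
$$\sum_m\phi_m(y^\infty)\le\liminf_nL(y^n).\tag{3}$$

We begin with two lemmas on tests. Part 2 of the first is a form of the integral test characterization of Schnorr randomness [13].

**Lemma 3.1.**

1. Let $(\phi_m)$ be a continuous or computable series test, and let $\delta_s\in(0,1]$ be a computable sequence of rationals. There is a test $(\psi_s)$ of the same kind such that $\psi_s(\lambda)\le2^{-s}\delta_s$, and $\psi_s(y^\infty)\ge1$ for infinitely many $s$ whenever $(\phi_m)$ covers $y^\infty$.
2. A set is Schnorr null if and only if a computable series test covers it.

Proof) For part 1, compute an increasing sequence $m_s$ with $2^{-m_s}\le4^{-s}\delta_s$, and put
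$$\psi_s:=2^s\sum_{m_s<m\le m_{s+1}}\phi_m.$$
If $\psi_s(y^\infty)<1$ for all large $s$, then $\sum_m\phi_m(y^\infty)<\infty$.

For part 2, given $(U_n)$, enumerate each $U_n$ as a disjoint union of cylinders and merge the lists. The sum of the measures is computable. After discarding an initial segment, we can therefore cut the list into finite groups, the $m$th of total measure at most $2^{-m}$. The indicators of the unions of the groups form a computable series test covering $\bigcap_nU_n$.

Conversely, apply part 1 with $\delta_s=1/2$, and compute clopen sets $C_s$ with $\{\psi_s\ge1\}\subseteq C_s\subseteq\{\psi_s>1/2\}$. Then $\mu(C_s)\le 2^{-s}$, and we take $U_n:=\bigcup_{s>n}C_s$. ∎

The second lemma uses Doob's upcrossing strategy; cf. [3]. We need convergence along all sequences, including nonrandom ones.

**Lemma 3.2.** From a computable martingale $d$ one can compute a convergent martingale $D$ such that $D(\lambda)\le d(\lambda)+1$, and $D(y^\infty)=\infty$ whenever $d(y^n)$ has no finite limit.

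Proof) List all pairs of rationals $0<a_j<b_j$, $j\ge1$. At each string $y$, trader $j$ computes a rational within $(b_j-a_j)/4$ of $d(y)$. If it holds no share and this rational is below $a_j$, it buys one share at price $d(y)$. If it holds a share and the rational is above $b_j$, it sells.

Starting from capital $b_j$, its wealth is a computable martingale
$$D_j=b_j+\Gamma_j+\Lambda_j.$$
Here $\Gamma_j$ is the gain from completed trades, which increases by at least $(b_j-a_j)/2$ at each sale. The term $\Lambda_j\ge-b_j$ is the gain on the share currently held, or zero if none is held. Put $w_j:=2^{-j}/(1+b_j)$ and $D:=d+\sum_jw_jD_j$. This is computable, since $w_jD_j(y)\le2^{-j}/\mu(y)$.

Fix $y^\infty$. If $d(y^n)\to\infty$, then $D(y^n)\to\infty$. If $d(y^n)$ has no limit in $[0,\infty]$, some trader sells infinitely often, and again $D(y^n)\to\infty$.

If $d(y^n)$ has a finite limit, every trader trades finitely often. Then each $\Lambda_j(y^n)$ converges, and its absolute value is at most $\sup_nd(y^n)$. So $\sum_jw_j\Lambda_j(y^n)$ converges by dominated convergence. Since $\sum_jw_j\Gamma_j(y^n)$ is nondecreasing, $D(y^n)$ converges in $[0,\infty]$. ∎

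### 3.1. Upper bounds on exceptional sets

**Lemma 3.3.** Let $P$ be computable and consistent, with any prior. One can compute maps $f_m\colon\Omega\to\{0,1\}^m$, each reading finitely many bits, and clopen sets $E_m\subseteq X\times Y$, such that:

(i) $P(E_m)\le2^{-m}$, and $E_m$ depends on $y^\infty$ only through $y^m$;

(ii) $f_m(x^\infty)=y^m$ outside $E_m$;

(iii) (1) holds whenever $(x^\infty,y^\infty)$ lies in only finitely many $E_m$.

Proof) Condition (1) holds $P$-almost surely. So the probability that the posterior mode among strings of length $m$ differs from $y^m$ tends to zero with the sample size. By search, we find increasing integers $n_m$ and maps $f_m$, reading $n_m$ bits, with
$$P(f_m(x^\infty)\ne y^m)<4^{-m-1}.$$
For fixed $m$, let $\beta_n$ be the conditional probability of this error given $x^n$.

Consider the strings $x$ of length $n_{m+1}$ with $P_X(x)>0$ along which $\beta_n<2^{-m-1}$ for $n_m\le n\le n_{m+1}$. They form an r.e. set, uniformly in $m$. By the maximal inequality, its measure exceeds $1-2^{-m-1}$. Enumerate it until we have a subset $C_m$ whose measure also exceeds this bound.

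Let $E_m$ be the event that $f_m(x^\infty)\ne y^m$ or $x^{n_{m+1}}\notin C_m$. Then (i) and (ii) hold. Outside $E_m$ we have $P_{Y|X}(y^m\mid x^n)>1-2^{-m-1}$ for $n_m\le n\le n_{m+1}$, which gives (iii). ∎

**Proposition 3.4.** Let $P$ be computable and consistent with prior $\mu$.

1. $\mathrm{Inc}(P)$ is $\Sigma^0_4$ and computably null.
2. If $P$ is continuous, $\mathrm{Inc}(P)$ is $G_{\delta\sigma}$ and is covered by a continuous series test.
3. If $P$ is uniformly computable, $\mathrm{Inc}(P)$ is $\Sigma^0_3$ and Schnorr null.

Proof) Put $\phi_m(y):=P(E_m\cap(X\times\Delta(y)))/\mu(y)$. For $|y|\ge m$, this is a finite sum of terms $P(x\mid y)$, selected by the first $m$ bits of $y$. Where the conditional distribution is defined, $\phi_m(y^\infty)$ is therefore the conditional probability of the section of $E_m$ at $y^\infty$. By the Borel–Cantelli lemma, such a $y^\infty$ can belong to $\mathrm{Inc}(P)$ only if $\sum_m\phi_m(y^\infty)=\infty$.

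This gives the tests in parts 2 and 3. For part 1, let $D_x$ be obtained from $P(x\mid\cdot)$ by Lemma 3.2. The computable martingale
$$\sum_m\phi_m+\sum_{x\in S}4^{-|x|}D_x$$
is unbounded along every member of $\mathrm{Inc}(P)$.

For the complexity, consider the effectively open sets
$$F(y^k,n):=\{x^\infty\mid \exists m\ge n\ \ P(x^m,y^k)<(1-1/k)P_X(x^m)\}.$$
They increase with $k$ and decrease with $n$. Let $F(y^k,n,t)$ be the clopen part enumerated by stage $t$.

Suppose that $P(\cdot\mid y^\infty)$ is defined. Strings of $P_X$-measure zero have conditional probability zero. Hence, up to a null set, (1) fails exactly on $\bigcup_k\bigcap_nF(y^k,n)$. By monotonicity in $k$, we have $y^\infty\in\mathrm{Inc}(P)$ if and only if
$$\exists k\,\forall n\,\exists t\quad P(F(y^k,n,t)\mid y^\infty)>1/k.\tag{4}$$
The inequality is an open condition for continuous models, and an effectively open condition for uniformly computable models. This completes parts 2 and 3.

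Again by monotonicity in $k$, (4) is equivalent to
$$\exists k\,\forall n\,\exists t\,\exists l_0\,\forall l\ge l_0\quad P(F(y^k,n,t)\mid y^l)\ge1/k,$$
which is $\Sigma^0_4$. The set where the conditional distribution is undefined is $\Sigma^0_3$ by Cauchy's criterion. This completes part 1. ∎

### 3.2. Construction of the models

Recursively for $s\ge1$, define $c_s$ and compute a positive rational $\delta_s$ so that
$$c_s:=3^{-s^2}\prod_{t<s}\delta_t^{\,t}\cdot\min_{|y|=s}\mu(y),\qquad (s+1)\delta_s\le\tfrac12\,4^{-s}c_s.\tag{5}$$
An *alarm model* is a total computable model $Q$ with prior $\mu$, whose sample we denote by $\xi^\infty$, such that $Q_X(\xi_s=1)\le\delta_s$ for all $s$. It need not be consistent.

**Proposition 3.5.** Let $Q$ be an alarm model and let $H\subseteq\Omega^2$ be $\Sigma^0_3$. There is a total, computable and consistent model $P$ with prior $\mu$ that has the following properties.

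(i) Under every $y^\infty$, the probability that (1) fails equals
$$Q\big(\xi^\infty\text{ has infinitely many 1s and }(\xi^\infty,y^\infty)\in H\ \big|\ y^\infty\big).\tag{6}$$
Almost surely, when (1) fails, $\liminf_nP_{Y|X}(y^k\mid x^n)=0$ for some $k$.

(ii) A computable sequence of estimators converges to $y^\infty$ almost surely under every $y^\infty$.

(iii) If $Q$ is continuous or uniformly computable, so is $P$.

Proof) Write $H=\bigcup_{k\ge1}H_k$ with $H_k$ uniformly $\Pi^0_2$. There are computable counters $g_k(\xi^s,y^s)\in\mathbb N$, nondecreasing in $s$, that are unbounded exactly on $H_k$. For $k\le s$, define $\epsilon_{k,s}\in\{0,1\}$ recursively by
$$\epsilon_{k,s}=1\iff \xi_s=1\ \text{ and }\sum_{k\le t<s}\epsilon_{k,t}<g_k(\xi^s,y^s).$$
For fixed $k$, we have $\epsilon_{k,s}=1$ infinitely often if and only if $\xi^\infty$ has infinitely many 1s and $(\xi^\infty,y^\infty)\in H_k$.

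Draw $(\xi^\infty,y^\infty)$ from $Q$. The sample is
$$x^\infty=h(1)r(1)h(2)r(2)\cdots,\qquad |h(s)|=|r(s)|=s.$$
Its bits are independent given $(\xi^\infty,y^\infty)$:

- The $k$th bit of $h(s)$ equals $y_k$ with probability $2/3$.
- The $k$th bit of $r(s)$ equals $y_k+\epsilon_{k,s}\pmod 2$ with probability $1-\delta_s$.

Let $P$ be the law of $(x^\infty,y^\infty)$. We call $h(s)r(s)$ round $s$. If $x$ lies within the first $s$ rounds and $n\ge s$, then
$$P(x\mid y^n)=\sum_{|u|=s}Q(u\mid y^n)\,\kappa(x,u,y^s)$$
for a computable rational-valued function $\kappa$. Hence $P$ is computable and total, and (iii) holds. Also, $P(\cdot\mid y^\infty)$ is the law of the sample when $\xi^\infty$ is drawn from $Q(\cdot\mid y^\infty)$. Majority votes on the $k$th bits of the blocks $h(s)$ give (ii).

We show that the posterior distribution follows the blocks $r(s)$ on every sample. Let $w$ be any value of $h(1)r(1)\cdots r(s-1)h(s)$, and let $|v|\le s$. Every bit of an $h$-block takes either value with probability at least $1/3$, and every bit of $r(t)$ does so with probability at least $\delta_t$. So $P(w,v)\ge c_s$. On the other hand, the unconditional probability that $r(s)\ne y^s$ is at most $(s+1)\delta_s$. By (5),
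$$P_X(wv)\ge P(w,v)-(s+1)\delta_s\ge\tfrac12P(w,v),\tag{7}$$
and
$$1-P_{Y|X}(v\mid wv)\le\frac{(s+1)\delta_s}{c_s/2}\le4^{-s}.\tag{8}$$

If the $k$th bit of $r(s)$ differs from $y_k$ infinitely often, then (8) with $v=r(s)$ gives $\liminf_nP_{Y|X}(y^k\mid x^n)=0$.

Suppose instead that $r(s)$ extends $y^k$ for all large $s$. We bound the posterior mass outside $\Delta(y^k)$ throughout round $s$, for large $s$. Conditioning on an event of probability $p$ multiplies this mass by at most $1/p$.

- At the start of the round, the mass is at most $4^{1-s}$ by (8).
- While $h(s)$ is read, it is at most $3^s4^{1-s}$, which is below $1/2$ for large $s$.
- Let $v\sqsubseteq r(s)$ with $|v|<k$, and let $w$ be the sample before $r(s)$. Then $v\sqsubseteq y^k$, so (7) gives $P_X(wv)/P_X(w)\ge\frac12P_{Y|X}(v\mid w)\ge\frac14$. The mass after $wv$ is at most $3^s4^{2-s}$.
- Once at least $k$ bits of $r(s)$ have been read, the mass is at most $4^{-s}$ by (8).

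All these bounds tend to zero. Thus (1) holds if and only if $r(s)$ converges bitwise to $y^\infty$.

Since $\sum_ss\delta_s<\infty$, under every parameter almost surely only finitely many bits of the $r$-blocks differ from $y_k+\epsilon_{k,s}\pmod 2$. This proves (i). Finally, $\sum_s\delta_s<\infty$, so (6) vanishes for $\mu$-almost every $y^\infty$, and $P$ is consistent. ∎

It remains to construct alarm models. Independent alarms with probabilities $\psi_s(y^\infty)$ would require the integrals of products of these functions, and a continuous series test does not supply them. The next lemma replaces multiplication. It is a form of the multiplicative decomposition of the submartingale $(p-\psi)^+$.

**Lemma 3.6.** From computable martingales $p\le1$ and $\psi$ one can compute a martingale $V=p\ominus\psi$ such that, with $W:=p-\psi$:

(i) $V\le W^+$ and $V(\lambda)=W(\lambda)^+$;

(ii) if $p$ and $\psi$ are convergent, so is $V$;

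(iii) if $p$ and $\psi$ are continuous, so is $V$;

(iv) if $W(y^nb)\ge0$ for all $n\ge0$ and $b\in\{0,1\}$, then $V(y^n)=W(y^n)$ for all $n$.

Proof) Put
$$\overline W(y):=\sum_{b=0,1}\frac{\mu(yb)}{\mu(y)}W(yb)^+\ \ge\ W(y)^+.$$
Define $V(\lambda):=W(\lambda)^+$. Let $V(yb):=0$ if $V(y)=0$, and otherwise let
$$V(yb):=V(y)\,W(yb)^+/\,\overline W(y).$$
By induction $V\le W^+$, so the denominator is positive when it is used. Clearly $V$ is a martingale.

It is also computable. Indeed $V(yb)\le V(y)\mu(y)/\mu(yb)$. For a given accuracy, we can either verify that $V(y)$ is small enough to output zero, or verify that $V(y)>0$ and use the formula. This proves (i).

For (ii), let $W(y^\infty)\in[-\infty,1]$ be the limit of $W(y^n)$. If it is at most zero, then $V(y^n)\to0$ by (i). If it is positive, then $V(y^n)/W(y^n)$ is eventually nonincreasing, because $\overline W\ge W$. So $V(y^n)$ converges.

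For (iii), we check (2). If $W(y^\infty)\le0$, it follows from (i) and from (2) for $W$. If $W(y^\infty)>0$, then $W$ is positive on all extensions of some $y^n$. There $\overline W=W$, so $V$ is a constant multiple of $W$.

Under the hypothesis of (iv), $\overline W(y^n)=W(y^n)$ for all $n$, and the claim follows by induction. ∎

**Lemma 3.7.**

1. For each continuous (respectively, computable) series test there is a continuous (respectively, uniformly computable) alarm model in which $\xi^\infty$ almost surely has infinitely many 1s under every covered parameter.
2. Let $D\ge1$ be a computable convergent martingale, and let the sets $O_s$ be uniformly effectively open. There is an alarm model with
$$Q(\xi_s=1\mid y^\infty)=\begin{cases}\delta_s&\text{if }y^\infty\notin O_s,\\ 1&\text{if }y^\infty\in O_s\text{ and }D(y^\infty)=\infty.\end{cases}$$

Proof) For part 1, take $(\psi_s)$ from Lemma 3.1. In the computable case, let the $\xi_s$ be independent given $y^\infty$, with $\xi_s=1$ having probability $\min(1,\psi_s(y^\infty))$.

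In the remaining cases we choose martingales $\chi_u$, $u\in S$, and put
$$p_\lambda:=1,\qquad p_{u0}:=p_u\ominus\chi_u,\qquad p_{u1}:=p_u-p_{u0}.$$
The function $Q(u,y):=p_u(y)\mu(y)$ is computable, nonnegative and additive in each argument. So it defines a computable model with prior $\mu$. By Lemma 3.6(i), $Q_X(u1)\le\chi_u(\lambda)$.

For a continuous series test, let $\chi_u:=\psi_s$ when $|u|=s-1$. Then $Q$ is continuous and $Q_X(\xi_s=1)\le2^{s-1}\psi_s(\lambda)\le\delta_s$. If $\psi_s(y^\infty)\ge1$, then $p_{u0}(y^\infty)=0$ for all these $u$, so $\xi_s=1$ almost surely. This proves part 1.

For part 2, write $O_s=\bigcup_{z\in A_s}\Delta(z)$ with $A_s$ prefix-free and uniformly decidable. For $|u|=s-1$, put
$$\chi_u(y):=\begin{cases}\delta_s\,p_u(z)\,D(y)/D(z)&\text{if }z\sqsubseteq y\text{ for some }z\in A_s,\\ \delta_s\,p_u(y)&\text{otherwise.}\end{cases}$$
The two expressions agree at $y=z$, so $\chi_u$ is a martingale. By induction, all $\chi_u$ and $p_u$ are convergent. Also $\sum_{|u|=s-1}\chi_u(\lambda)=\delta_s$. Thus $Q$ is an alarm model.

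If $y^\infty\notin O_s$, Lemma 3.6(iv) gives $p_{u0}(y^\infty)=(1-\delta_s)p_u(y^\infty)$. If $y^\infty$ extends $z\in A_s$ and $D(y^\infty)=\infty$, then either $p_u(z)=0$ or $\chi_u(y^\infty)=\infty$. In both cases $p_{u0}(y^\infty)=0$. Summing over $u$ proves the formula. ∎

### 3.3. Relations between the three thresholds

By (3) and Lemma 3.1, $\mathcal R_{\rm comp}\subseteq\mathcal R_{\rm cont}\subseteq\mathcal R_{\rm Sch}$. Both separations use the following diagonalization.

**Lemma 3.8.** Let $\mathcal T$ be the class of continuous series tests or the class of computable series tests. Let $G_0,G_1,\ldots\subseteq S$ with $G_0\neq\emptyset$. Suppose that for each test in $\mathcal T$ with sum $L$, every $y\in G_e$ has a proper extension $z\in G_{e+1}$ with
$$L(z)\le(1+2^{-e})L(y)+2^{-e}.\tag{9}$$
Then some sequence has a prefix in every $G_e$ and is covered by no test in $\mathcal T$.

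Proof) List, noneffectively, the sums $L_1,L_2,\ldots$ of all tests in $\mathcal T$. Choose $z_0\in G_0$. Given $z_e$, choose a rational $0<\alpha_{e+1}\le2^{-e-1}$ with $\alpha_{e+1}L_{e+1}(z_e)\le2^{-e}$. The martingale $\sum_{j\le e+1}\alpha_jL_j$ is the sum of a test in $\mathcal T$. Apply (9) to it to obtain $z_{e+1}$.

The numbers $b_e:=\sum_{j\le e}\alpha_jL_j(z_e)$ satisfy
$$b_{e+1}\le(1+2^{-e})(b_e+2^{-e})+2^{-e},$$
so they are bounded. Hence $\sup_eL_j(z_e)<\infty$ for each $j$. By (3), no test in $\mathcal T$ covers the limit of the $z_e$. ∎

**Proposition 3.9.** For the uniform measure, $\mathcal R_{\rm Sch}\setminus\mathcal R_{\rm cont}\neq\emptyset$.

Proof) Let $J$ be a noncomputable r.e. set of positive integers, and let $t(s)$ be the stage at which $s\in J$ is enumerated. For $s\in J$, let $\phi_s$ be the indicator of
$$Z_s:=\{y^\infty\mid y_{t(s)+1}=\cdots=y_{t(s)+s}=0\}.$$
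For $s\notin J$, let $\phi_s$ be the constant $2^{-s}$. The average of $\phi_s$ over $\Delta(y)$ is $2^{-s}$ unless $s$ is enumerated before stage $|y|$, so it is computable. Thus $(\phi_s)$ is a continuous series test.

Let $G_e$ consist of the strings $y$ with $\Delta(y)\subseteq Z_s$ for some $s\in J$, $s\ge e$. The test covers every sequence that has a prefix in each $G_e$. It remains to verify (9) for a computable series test $(\psi_m)$ with sum $L$.

There is a computable function $n(s)$ such that $\sum_{m\le2s}\psi_m$ varies by at most $2^{-s}$ on each cylinder of length $n(s)$. Fix $y$. Since $J$ is noncomputable, infinitely many $s\in J$ satisfy $t(s)\ge n(s)+|y|$. For such $s$, the event $Z_s$ is independent of the first $n(s)+|y|$ bits. Hence the average of $\sum_{m\le2s}\psi_m$ over $\Delta(y)\cap Z_s$ is at most $L(y)+2^{-s}$. The remaining terms have average at most $2^{|y|+s}2^{-2s}$.

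Therefore some cylinder $\Delta(z)\subseteq\Delta(y)\cap Z_s$ satisfies
$$L(z)\le L(y)+2^{-s}+2^{|y|-s}.$$
Taking $s$ large gives (9), and Lemma 3.8 applies. ∎

For the other separation we use a *Solovay function* [4, Theorem 2.1]. This is a computable integer function $\ell\ge1$ such that $\sum_k2^{-\ell(k)}<\infty$ and $\ell(k)\le K(k)+O(1)$ for infinitely many $k$, where $K$ is prefix complexity. Put $q_k:=2^{-\ell(k)}$. For every computable sequence of reals $\gamma_k\ge0$,
$$\sum_kq_k\gamma_k<\infty\quad\Longrightarrow\quad\liminf_k\gamma_k<\infty,\tag{10}$$
because the coding theorem [8] gives $q_k\gamma_k=O(2^{-K(k)})$.

**Proposition 3.10.** For the uniform measure, $\mathcal R_{\rm cont}\setminus\mathcal R_{\rm comp}\neq\emptyset$.

Proof) Divide the positions into consecutive blocks, where block $k\ge0$ has length $\ell(k)+1$. Call it *marked* if it reads $0^{\ell(k)}0$, *forbidden* if it reads $0^{\ell(k)}1$, and *ordinary* otherwise. A sequence with infinitely many marked blocks and no forbidden block is not computably random: stake everything on 0 whenever block $k$ begins with $0^{\ell(k)}$.

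Put $\pi_k:=\prod_{j\ge k}(1-q_j)$, so that $\pi_k\to1$. Let $G_e$ consist of the strings made of $k$ whole blocks, for some $k$ with $1/\pi_k\le1+2^{-e}$, that have at least $e$ marked blocks and no forbidden block. We verify (9) for a continuous series test $(\phi_m)$ with sum $L$.

Let $y\in G_e$ have $k_0$ blocks. For a rational $\eta>0$, consider the computable martingale
$$M:=L+\eta\sum_m(3/2)^m\phi_m.$$
Start with $v_{k_0}:=y$. Compute $v_{k+1}$ by appending an ordinary block to $v_k$, chosen so that $M(v_{k+1})$ is less than $\eta2^{-k}$ plus the average of $M$ over all ordinary choices. Let $z_k$ be $v_k$ followed by the marked block.

The ordinary blocks have total probability $1-q_k$, and the marked block has probability $q_k/2$. Hence
$$(1-q_k)M(v_{k+1})+\tfrac12q_kM(z_k)\le M(v_k)+\eta2^{-k}.$$
Multiply by $\prod_{k_0\le j<k}(1-q_j)$, which lies in $[\pi_{k_0},1]$, and sum over $k_0\le k<n$. We obtain
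$$M(v_n)+\tfrac12\sum_{k_0\le k<n}q_kM(z_k)\le B:=\frac{M(y)+2\eta}{\pi_{k_0}}.\tag{11}$$
The sequence $M(z_k)$ is computable. By (10), there is $C$ such that $M(z_k)\le C$ for infinitely many $k$. For these $k$ and every $m_0$,
$$\sum_{m>m_0}\phi_m(z_k)\le(2/3)^{m_0}C/\eta.\tag{12}$$

Let $v^\infty$ be the limit of the $v_k$. By (3) and (11), $\sum_m\phi_m(v^\infty)\le B$. Since $z_k$ extends $v_k$, continuity gives $\phi_m(z_k)\to\phi_m(v^\infty)$ for each $m$. Together with (12), this yields $\liminf_kL(z_k)\le B$.

As $\eta\to0$, $B$ tends to $L(y)/\pi_{k_0}\le(1+2^{-e})L(y)$. So for small $\eta$ there are arbitrarily large $k$ for which $z_k$ satisfies (9). For large $k$ we also have $z_k\in G_{e+1}$. Lemma 3.8 now gives the required sequence. ∎

**Proof of Theorem 2.4.** The "only if" statements in parts 1–3 follow from Proposition 3.4.

*Part 1.* Let $N$ be $\Sigma^0_4$ and computably null. By Lemma 3.2, after adding a constant, there is a computable convergent martingale $D\ge1$ with
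$$N\subseteq Z:=\{y^\infty\mid D(y^\infty)=\infty\}.$$
The set $Z$ is $\Pi^0_2$, since it is the set where $D$ is unbounded. Write
$$N=\{y^\infty\mid\exists k\,\forall l\,\exists j\ \ y^\infty\notin U_{k,l,j}\}$$
with $U_{k,l,j}$ uniformly effectively open.

Computably label the odd numbers by triples $(k,l,j)$, using each triple infinitely often. Let $O_s:=U_{k,l,j}$ if $s$ has label $(k,l,j)$, and let $O_s:=\Omega$ for even $s$. Take $Q$ from Lemma 3.7(2). Let $H$ be the set of pairs $(\xi^\infty,y^\infty)$ such that $y^\infty\in Z$ and
$$\exists k\,\forall l\,\exists j\,\exists s\quad s\text{ has label }(k,l,j)\text{ and }\xi_s=0.$$
This set is $\Sigma^0_3$.

If $y^\infty\notin Z$, then (6) is zero. Let $y^\infty\in Z$. Almost surely $\xi_s=1$ for all even $s$. If $y^\infty\in U_{k,l,j}$, then almost surely $\xi_s=1$ for all $s$ with label $(k,l,j)$. If $y^\infty\notin U_{k,l,j}$, then almost surely $\xi_s=0$ for some such $s$, because $\delta_s\to0$.

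Therefore (6) equals 1 on $N$ and 0 elsewhere. Proposition 3.5 gives $\mathrm{Inc}(P)=N$.

*Parts 2 and 3.* Take a series test of the appropriate kind that covers $N$, using Lemma 3.1(2) in part 2. Take $Q$ from Lemma 3.7(1). If $N$ is $\Sigma^0_3$, apply Proposition 3.5 with $H=\Omega\times N$. Then (6) equals 1 on $N$ and 0 elsewhere. For arbitrary $N$ in part 3, use $H=\Omega^2$. Then (6) equals 1 on $N$.

*Part 4* follows from Proposition 3.5(i) and (ii).

*Part 5.* The set where a computable martingale is unbounded is $\Pi^0_2$, and so is the intersection of a Schnorr test. Hence parts 1–3 give the three thresholds. Propositions 3.9 and 3.10 show that they differ for the uniform measure. ∎

## 4. Discussions

We consider two topics from [15]: the classical problem of locating the consistent parameters, and blind randomness.

### 4.1. Limits of the algorithmic solution

Let the prior be uniform. There are computably random sequences that are not ML-random [8]. So no computable model has a posterior distribution that is consistent at exactly the ML-random parameters.

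**Example 4.1.** By parts 3–5 of Theorem 2.4, there are a computable, continuous and consistent model and a Schnorr random parameter under which (1) fails almost surely. A majority vote still recovers this parameter. Thus $L^1$-computability of the likelihood in [11] cannot be replaced by computability of the joint measure, even if continuity is added.

**Example 4.2.** The sequences whose even bits are all zero form a computably null set that is computably homeomorphic to $\Omega$. It therefore contains a $\Sigma^0_4$ set that is complete for the fourth additive Borel class. By Theorem 2.4, this is $\mathrm{Inc}(P)$ for a total, computable and consistent model. It is not $G_{\delta\sigma}$, so by Proposition 3.4 no continuous model has the same exceptional set.

**Remark 4.3.** For continuous models we have determined the threshold and the exceptional sets that are $\Sigma^0_3$. We have not described all their exceptional sets. Our examples are not i.i.d. models.

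### 4.2. Blind randomness in consistent models

For a probability measure $R$, computable or not, a *blind test* is a decreasing, uniformly effectively open sequence $(U_n)$ with $R(U_n)<2^{-n}$. Let $\mathcal R^R$ be the set of sequences that avoid $\bigcap_nU_n$ for all blind tests. Define $\mathcal R^{R,y^\infty}$ in the same way, allowing oracle $y^\infty$.

Takahashi [15, Remark 3.11] asks whether the oracle matters for the conditional distributions of a consistent model. It does not matter for Bernoulli models [12] or for uniformly computable, effectively orthogonal models [5]. Lemma 3.3 lets us use the same idea, replacing the oracle by an estimate from the sample, without a computable conditional distribution.

**Proposition 4.4.** Let $P$ be computable and consistent, with any prior. If $y^\infty$ is ML-random for $P_Y$, then
$$\mathcal R^{P(\cdot\mid y^\infty)}=\mathcal R^{P(\cdot\mid y^\infty),\,y^\infty}.$$

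Proof) The measure $R:=P(\cdot\mid y^\infty)$ is defined by [15, Theorem 2.1]. Take $f_m$ and $E_m$ from Lemma 3.3. The finite measure
$$\nu(y):=\sum_m(3/2)^mP(E_m\cap(X\times\Delta(y)))$$
is computable, so $\nu(y^n)/P_Y(y^n)$ is bounded. Letting $n\to\infty$ gives
$$R(f_m\ne y^m)=O((2/3)^m).\tag{13}$$

Let $x^\infty\in\mathcal R^R$. If the sets $V_m$ are uniformly effectively open and $R(V_m)=O((2/3)^m)$, then suitable tail unions form a blind test. So $x^\infty$ lies in only finitely many $V_m$.

Apply this to $V_m=\{f_m\not\sqsubseteq f_{m+1}\}$. It shows that, for large $m$, the strings $f_m(x^\infty)$ are prefixes of one sequence. Apply it next, for each fixed $k$, to $V_m=\{y^k\not\sqsubseteq f_m\}$, $m\ge k$. It shows that this sequence is $y^\infty$. Thus $f_m(x^\infty)=y^m$ for all large $m$.

Now let $(U_n)$ be a blind test with oracle $y^\infty$. Let $V_n$ be the set of $z^\infty$ such that, for some $m\ge n$, the oracle machine enumerates a prefix of $z^\infty$ into its $n$th set using only the finite oracle $f_m(z^\infty)$. These sets are uniformly effectively open without an oracle, and
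$$V_n\subseteq U_n\cup\bigcup_{m\ge n}\{f_m\ne y^m\}.$$
By (13), $R(V_n)=O((2/3)^n)$. If $x^\infty\in U_n$, then $x^\infty\in V_n$. Hence $x^\infty\notin\bigcap_nU_n$. The reverse inclusion is immediate. ∎
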